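# Gauss–Newton–Secant Method at a Regular Simple Kink with Zero Residual: A Critical Angle of 30°

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the Gauss–Newton–Secant method is locally convergent at a zero-residual solution where the residual is not differentiable. We assume that two smooth pieces meet along one hypersurface and that all generalized Jacobians at the solution have full column rank. The divided difference is assumed to be consistent with the pieces and continuous across the kink. The answer depends only on the dihedral angle $\theta$ of the residual surface and on a ratio $\mu$ of one-sided slopes. The method is locally R-superlinearly convergent if $\theta>30^\circ$, and it is not locally convergent if $\theta\le\arctan\frac12\approx26.57^\circ$. For the remaining angles, we give an exact condition on $\mu$. For $\mu=1$, the threshold is exactly $30^\circ$, and the worst-case R-order tends to one according to a square root law, whose constant we compute.

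**Keywords:** nonlinear least squares problem; differential-difference method; divided differences; nondifferentiable solution; R-order

**MSC:** 65J15; 65H10

## 1. Introduction

Overdetermined systems often contain absolute values, maxima, or minima. The corresponding least squares problem can be written as

$$\min_{x\in R^p}\tfrac12\|F(x)+G(x)\|^2, \tag{1}$$

where $F,G:R^p\to R^m$, $m\ge p$, $F$ is continuously differentiable, and $G$ is continuous. The Gauss–Newton–Secant method [1–3] treats $G$ by a divided difference:

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^T(F(x_n)+G(x_n)),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}). \tag{2}$$

Here $x_{-1},x_0$ are given, and $G(x,y)(x-y)=G(x)-G(y)$. For $m=p$, this is the Newton–Secant method [4].

Argyros, Shakhno, Iakymchuk, Yarmola, and Argyros [1] proved local convergence of (2), with order $(1+\sqrt5)/2$ for zero residual. Their center Lipschitz condition gives $G(x,x^*)\to G(x^*,x^*)$ as $x\to x^*$. As is well known [5], this forces $G$ to be differentiable at the solution $x^*$. We therefore ask: *if a zero of the residual lies on a kink of $G$, how sharp can the kink be before the method stops converging?*

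Nondifferentiable equations have been studied under $\omega$-conditions on the divided difference [5,6], where the jump of the derivative is a perturbation that must be small. Conditions of this type have also been used for least squares problems [7]. The closest result without a smallness assumption is due to Potra, Qi, and Sun [8]. For one semismooth equation in one unknown, they proved three-step superlinear convergence of the Secant method when the one-sided derivatives are both positive or both negative. For rates and an inexact version, see [9,10]. For square systems, other secant methods that use the nonsmooth structure explicitly are given in [8,11].

The scalar result suggests that full rank of all generalized Jacobians should be enough. This is false for $m>p$. For the residual $(x,\sqrt{15}\,|x|)^T$, the objective in (1) is $8x^2$, and yet $x_n=(-3/2)^nx_0$ satisfies (2).

We answer the question for a zero-residual solution on a single smooth kink with generalized Jacobians of full rank. The conditions on the divided difference are stated in Definitions 2 and 3, and they always hold for the integral divided difference. Corollary 1 gives a necessary and sufficient condition for local convergence, and Corollary 2 gives two-sided bounds for the worst-case order. As in [8], we keep track of the side of the kink on which each iterate lies. The new feature is that the least squares projection can make the iterates change sides for arbitrarily long.

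Section 2 contains the convergence analysis, Section 3 gives examples, and Section 4 states the conclusions and the cases left open.

## 2. Local Convergence Analysis

We use the Euclidean norm and write $t^\pm=\max(\pm t,0)$ and $A^\dagger=(A^TA)^{-1}A^T$. We begin with three lemmas on a scalar recurrence.

Let $a,b$ be nonzero vectors forming an angle $\theta\in(0,\pi]$. Put

$$\kappa=\cos\theta,\qquad \mu=\|b\|/\|a\|,\qquad \gamma(t)=t^+a+t^-b.$$

Set $\Phi(t,s)=0$ if $ts\ge0$. If $ts<0$, let $\Phi(t,s)$ minimize the norm of the affine function that interpolates $\gamma$ at $t$ and $s$. Thus,

$$\Phi(t,s)=\Phi(s,t)=-\frac{t|s|\,(ta-|s|b)^T(a+b)}{\|ta-|s|b\|^2},\qquad s<0<t. \tag{3}$$

A *run* is a sequence $\tau_1,\tau_2,\ldots$ of nonzero numbers with alternating signs such that $\tau_{j+2}=\Phi(\tau_{j+1},\tau_j)$. Let $\ell\ge2$ be the supremum of the lengths of runs.

The *ratios* of a run are $q_j=\|\gamma(\tau_{j+1})\|/\|\gamma(\tau_j)\|$. With $\alpha=1+\kappa\mu$ and $\beta=\mu+\kappa$, put

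$$f_\mu(q)=\frac{\alpha q-\beta}{q^2-2\kappa q+1},\qquad f_{1/\mu}(q)=\frac{\beta q-\alpha}{\mu(q^2-2\kappa q+1)},\qquad \psi=f_{1/\mu}\circ f_\mu .$$

If $\tau_j<0<\tau_{j+1}$, then (3) reads

$$\|b\|\,\tau_{j+2}=-f_\mu(q_j)\,\|a\|\,\tau_{j+1}. \tag{4}$$

The run therefore continues exactly when $f_\mu(q_j)>0$, and then $q_{j+1}=f_\mu(q_j)$. If $\tau_j>0>\tau_{j+1}$, the same holds with $a,b$ exchanged and $\mu$ replaced by $1/\mu$. In particular, $\ell=\ell(\theta,\mu)=\ell(\theta,1/\mu)$.

A *cycle* is a pair $q,q'>0$ with $q'=f_\mu(q)$ and $q=f_{1/\mu}(q')$.

**Lemma 1.** *If $\theta\ge\pi/2$, then $\ell\le3$. Every cycle satisfies $\kappa q>1$ and $\kappa q'>1$. Moreover, $\ell=\infty$ if and only if a cycle exists, and in that case there is a cycle with $\psi'(q)\ge1$.*

**Proof.** Suppose that $q$, $q'=f_\mu(q)$, and $f_{1/\mu}(q')$ are positive. Then $\alpha q>\beta$ and $\beta q'>\alpha$. If one of $\alpha,\beta$ were nonpositive, the other would be negative. This is impossible, since $\alpha+\beta=(1+\kappa)(1+\mu)\ge0$. Hence $qq'>1$, and the identity

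$$qf_\mu(q)-1=\frac{(\kappa q-1)(1+\mu q)}{q^2-2\kappa q+1}$$

gives $\kappa q>1$. The same argument applies to $1/\mu$. Since a run of length four has three positive ratios, the first two assertions follow.

It remains to consider $\kappa>0$. The set $U=\{q>0:f_\mu(q)>\alpha/\beta\}$ is defined by a quadratic inequality. It is either empty or a bounded open interval at whose endpoints $\psi$ vanishes. A run with $\tau_j<0$ reaches $\tau_{j+3}$ only if $q_j\in U$, and then $q_{j+2}=\psi(q_j)$.

If there is no cycle, then $\psi(q)\le q-\varepsilon$ on $\overline U$ for some $\varepsilon>0$, so the lengths of runs are bounded. Conversely, a cycle gives an infinite run. Since $\psi(q)<q$ at the left endpoint of $U$, the smallest fixed point of $\psi$ in $U$ satisfies $\psi'\ge1$. □

For $\theta\le\pi/6$, define

$$\Gamma_\theta=\{(\xi,\xi')\in R^2:\ 4\sin^2\theta\,\cosh\xi\cosh\xi'=1\},\qquad \chi(\xi,\xi')=\frac{\cot\theta-e^{\xi'}}{\cot\theta-e^{\xi}}\sqrt{\frac{\cosh\xi}{\cosh\xi'}}.$$

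**Lemma 2.** *The following assertions hold.*

*(i) If $\theta>\pi/6$, then $\ell<\infty$ for every $\mu$.*

*(ii) If $\arctan\frac12<\theta\le\pi/6$, then $\mu_*(\theta)=\max_{\Gamma_\theta}\chi$ belongs to $[1,\infty)$, and $\ell<\infty$ if and only if $\max(\mu,1/\mu)>\mu_*(\theta)$.*

*(iii) If $\theta\le\arctan\frac12$, then $\ell=\infty$ for every $\mu$.*

**Proof.** By Lemma 1, we may assume that $\kappa>0$ and look for cycles with $q,q'>1/\kappa$. Put

$$h=\frac{q-\kappa}{q^2-2\kappa q+1}>0,\qquad k=\frac{\kappa q-1}{q^2-2\kappa q+1}=qh-1>0,$$

and define $h',k'$ from $q'$ in the same way. The cycle equations are

$$q'-h=\mu k,\qquad q-h'=k'/\mu .$$

Their product is $(q'-h)(q-h')=(qh-1)(q'h'-1)$, that is, $(qq'-1)(1-hh')=0$. Hence $hh'=1$. Whenever $hh'=1$, we have $q'-h=hk'$ and $q-h'=h'k$. The cycle equations are thus equivalent to

$$hh'=1,\qquad \mu=hk'/k. \tag{5}$$

Write $q=\kappa+e^{-\xi}\sin\theta$, and similarly for $q'$. Then $q>1/\kappa$ means $e^\xi<\cot\theta$, and

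$$h=\frac1{2\sin\theta\cosh\xi},\qquad \frac kh=\kappa-e^\xi\sin\theta .$$

By (5), $\ell=\infty$ if and only if $\mu=\chi(\xi,\xi')$ at some point with

$$4\sin^2\theta\cosh\xi\cosh\xi'=1,\qquad \xi,\xi'<\ln\cot\theta.$$

There is no such point for $\pi/6<\theta<\pi/2$, which proves (i).

Let $\theta\le\pi/6$. Then $\Gamma_\theta$ is a closed curve or a single point. The largest value $\xi_0$ of either coordinate on it satisfies $\cosh\xi_0=1/(4\sin^2\theta)$, whereas $\cosh(\ln\cot\theta)=1/(2\sin\theta\cos\theta)$. Therefore, $\xi_0<\ln\cot\theta$ if and only if $\tan\theta>\frac12$.

If $\tan\theta>\frac12$, then $\chi$ is positive and continuous on the compact connected set $\Gamma_\theta$. Since $\chi(\xi',\xi)=1/\chi(\xi,\xi')$, its range is $[1/\mu_*,\mu_*]$. This proves (ii).

If $\tan\theta\le\frac12$, start at the point of $\Gamma_\theta$ with $\xi=\xi'<0$, where $\chi=1$. Move along the half $\xi\le0$ of the curve while $\xi'$ increases to $\ln\cot\theta$. Then $\chi\to0$, so every $\mu\in(0,1]$ is attained. Symmetry gives (iii). □

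The next lemma counts the steps spent near a fixed point that has just disappeared. This is the mechanism of type I intermittency [12].

**Lemma 3.** *Let $\delta=\sqrt{\sin^2\theta-1/4}$. Then $\delta\,\ell(\theta,1)\to\pi/(3+\sqrt3)$ as $\theta\downarrow\pi/6$.*

**Proof.** With $y=q-\kappa-\frac12$, direct multiplication gives

$$\Delta:=q-f_1(q)=\frac{q+1}{q^2-2\kappa q+1}\,(y^2+\delta^2). \tag{6}$$

The ratios of a run therefore decrease. All ratios after the first are bounded, uniformly for $\theta$ near $\pi/6$. Fix a small $\varepsilon>0$. By (6), the number of steps with $|y|>\varepsilon$ is bounded independently of $\delta$.

For $|y|\le\varepsilon$, the fraction in (6) equals $3+\sqrt3+O(\varepsilon+\delta)$. For $u\in[y-\Delta,y]$, we have

$$|u^2-y^2|\le\Delta(2|y|+\Delta)=O(\varepsilon+\delta)(y^2+\delta^2).$$

Such a step thus decreases $\delta^{-1}\arctan(y/\delta)$ by

$$\int_{y-\Delta}^y\frac{du}{u^2+\delta^2}=3+\sqrt3+O(\varepsilon+\delta).$$

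The total decrease is at most $\pi/\delta$ for every run. The run starting at $y=\varepsilon$ crosses the whole interval $|y|\le\varepsilon$, and these steps give a decrease of at least $\pi/\delta-2/\varepsilon$. Let $\delta\to0$ and then $\varepsilon\to0$. □

We now return to problem (1). Let $D$ be an open convex neighborhood of $x^*$. Put $\rho(x)=\|x-x^*\|$, $\rho_n=\rho(x_n)$, and $\Omega(x^*,r)=\{x:\rho(x)<r\}$.

**Definition 1.** *The residual has a simple kink at $x^*$ if there are functions $\phi:D\to R$ and $G_\pm:D\to R^m$ with Lipschitz derivatives such that*

$$G=G_\pm\ \text{ on }\{\pm\phi\ge0\},\qquad \phi(x^*)=0,\qquad \nu:=\nabla\phi(x^*)\ne0,$$

*and the matrices $J_\pm=F'(x^*)+G'_\pm(x^*)$ are different. The kink is regular if $J_\lambda=\lambda J_++(1-\lambda)J_-$ has rank $p$ for each $\lambda\in[0,1]$.*

The matrices $J_\lambda$ form the Clarke generalized Jacobian at $x^*$. Since $G_+=G_-$ on $\{\phi=0\}$, we have $J_+-J_-=g\nu^T$ for some $g\ne0$.

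Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $J_+\nu^\perp=J_-\nu^\perp$. Choose $d$ with $\nu^Td=1$, and put

$$a=\Pi J_+d,\qquad b=-\Pi J_-d. \tag{7}$$

These vectors do not depend on $d$. At a regular kink,

$$a_\lambda:=\Pi J_\lambda d=\lambda a-(1-\lambda)b\ne0\qquad(0\le\lambda\le1),$$

so $\theta\in(0,\pi]$, $\mu$, and $\ell$ are defined. Geometrically, $\theta$ is the dihedral angle between the two sheets of the surface $(F+G)(D)$ at the solution. If $m=p$, then $\Pi$ has rank one and $\theta=\pi$.

**Definition 2.** *A divided difference on $D\times D$ satisfies the center Lipschitz condition at the kink if there is $M_0$ such that, for each $x,y\in D$, some $\lambda\in[0,1]$ satisfies*

$$\|G(x,y)-\lambda G'_+(x^*)-(1-\lambda)G'_-(x^*)\|\le M_0(\rho(x)+\rho(y)), \tag{8}$$

*with $\lambda=1$ if $\phi>0$ on the segment $[x,y]$, and $\lambda=0$ if $\phi<0$ on $[x,y]$.*

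**Definition 3.** *A divided difference is continuous across the kink if it is continuous at each pair $(x,y)$ such that $\phi(x)\phi(y)<0$ and $\nabla\phi(z)^T(x-y)\ne0$ for all $z\in[x,y]$.*

Put $\Lambda(t,s)=(t^++s^+)/(|t|+|s|)$ and $\Lambda(0,0)=1$. This is a divided difference of the function $t^+$.

**Remark 1.** Let $G'$ denote $G'_+$ where $\phi\ge0$ and $G'_-$ elsewhere. Definitions 2 and 3 hold for the following divided differences.

(a) The integral divided difference $\int_0^1G'(y+u(x-y))\,du$. Here $\lambda$ is the fraction of the segment on which $\phi\ge0$.

(b) The chain rule divided difference of $G=G_-+\phi^+g$. It is $\int_0^1(G'_-+\lambda g\nabla\phi^T)(y+u(x-y))\,du$, where $\lambda=\Lambda(\phi(x),\phi(y))$.

(c) The coordinatewise divided difference, provided that $D$ is a box and the kink is a hyperplane on which the $i$th coordinate is constant. Its columns are means of partial derivatives along the edges of a staircase path. Only the $i$th columns of $G'_\pm(x^*)$ differ, and $\lambda$ is the fraction of the $i$th edge on which $\phi\ge0$.

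We refer to the following hypotheses as **(A)**:

- $F(x^*)+G(x^*)=0$, and the residual has a regular simple kink at $x^*$;
- $F$ is continuously differentiable, and $\|F'(x)-F'(x^*)\|\le L_0\rho(x)$ on $D$;
- the divided difference satisfies Definition 2.

In the proofs, we take $x^*=0$. Define

$$W(t,\lambda)=-(t^+-\lambda t)J_\lambda^\dagger g,\qquad \Psi(t,s)=W(t,\Lambda(t,s)).$$

**Lemma 4.** *Suppose that (A) holds. Then $\Psi$ is positively homogeneous and Lipschitz on $R^2$, it vanishes for $ts\ge0$, and $\nu^T\Psi=\Phi$.*

*Moreover, there are $R_0>0$ and $K\ge1$ with the following property. Let $x,y\in\Omega(x^*,R_0)$, let $\lambda$ be as in (8), and put*

$$E=\max(\rho(x),\rho(y)),\qquad t=\nu^T(x-x^*),\qquad s=\nu^T(y-x^*).$$

*Then $A=F'(x)+G(x,y)$ has rank $p$, and $z=x-A^\dagger(F(x)+G(x))$ satisfies*

$$\rho(z)\le K\rho(x),\qquad \|z-x^*-W(t,\lambda)\|\le KE\rho(x), \tag{9}$$

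$$\|z-x^*-\Psi(t,s)\|\le KE^2. \tag{10}$$

**Proof.** If $ts\ge0$, then $t^+-\Lambda(t,s)t=0$. If $ts<0$, then

$$\Psi(t,s)=-(|t|+|s|)\,\Lambda(1-\Lambda)J_\Lambda^\dagger g,\qquad \Lambda=\Lambda(t,s).$$

Since $J_\lambda^\dagger$ is smooth on $[0,1]$, this expression has a bounded derivative in each of the two open quadrants and tends to zero on the axes. Hence $\Psi$ is Lipschitz.

Minimizing $\|J_\lambda(\tau d+v)-g\|$ first over $v\in\nu^\perp$ and then over $\tau$ gives

$$\nu^TJ_\lambda^\dagger g=\frac{a_\lambda^T\Pi g}{\|a_\lambda\|^2},\qquad \Pi g=a+b.$$

For $s<0<t$, we have $a_\Lambda=(ta-|s|b)/(t+|s|)$. Comparison with (3) and the symmetry of $\Psi$ give $\nu^T\Psi=\Phi$.

Since $\phi(x)=t+O(\|x\|^2)$, the signs of $\phi(x)$ and $t$ can differ only if $t=O(\|x\|^2)$. Therefore,

$$G(x)=G(0)+G'_-(0)x+t^+g+O(\|x\|^2), \tag{11}$$

and $F(x)+G(x)=J_\lambda x+(t^+-\lambda t)g+O(\|x\|^2)$. By (8), $A=J_\lambda+O(E)$. For small $E$, the matrix $A$ thus has rank $p$, and $A^\dagger=J_\lambda^\dagger+O(E)$ uniformly in $\lambda$. This proves (9).

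The function $W(t,\cdot)$ has Lipschitz constant $O(|t|)$. To obtain (10), it suffices to show that

$$(|t|+|s|)\,|\lambda-\Lambda(t,s)|=O(E^2). \tag{12}$$

Insert (8) and (11) into $G(x,y)(x-y)=G(x)-G(y)$. Since $g\ne0$, we obtain

$$\lambda(t-s)=t^+-s^++O(E^2).$$

For $ts\le0$, this is (12). Let $t,s>0$. If $\phi>0$ on $[x,y]$, then $\lambda=1=\Lambda(t,s)$. Otherwise, $\min(t,s)=O(E^2)$, and

$$(1-\lambda)(t+s)\le(1-\lambda)|t-s|+2\min(t,s)=O(E^2).$$

The case $t,s<0$ is symmetric. □

The R-order [13] of a sequence converging to $x^*$ is the supremum of those $t>1$ for which $\limsup\rho_n^{1/t^n}<1$.

**Theorem 1.** *Suppose that (A) holds and $\ell<\infty$. Then there are $r,C>0$ such that, for $x_{-1},x_0\in\Omega(x^*,r)$, the sequence (2) is well defined, satisfies $\rho_n\le C\rho_0$ for $n\ge0$, and converges to $x^*$. Moreover,*

$$\|x_{n+\ell}-x^*\|\le C\,\|x_n-x^*\|\,\|x_{n-1}-x^*\|,\qquad n=1,2,\ldots, \tag{13}$$

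*and the R-order is at least the positive root $t_\ell>2^{1/(\ell+1)}$ of the equation $t^{\ell+1}-t-1=0$.*

**Proof.** Put $E_n=\max(\rho_n,\rho_{n-1})$, and suppose that $K^\ell E_n<R_0$. By (9), the next $\ell$ iterates exist, and $\rho_{n+j}\le K^j\rho_n$ for $0\le j\le\ell$. Let $\lambda$ be the number in (8) for the pair $(x_n,x_{n-1})$. We compare these iterates with

$$z_0=x_n,\qquad z_1=W(\nu^Tx_n,\lambda),\qquad z_{j+1}=\Psi(\nu^Tz_j,\nu^Tz_{j-1})\quad(j\ge1).$$

We claim that $z_\ell=0$. Put $\tau_j=\nu^Tz_j$, and assume first that $\tau_0\ne0$ and $0<\lambda<1$. There is a number $\tau_{-1}$ with $\tau_{-1}\tau_0<0$ and $\Lambda(\tau_0,\tau_{-1})=\lambda$, so that $z_1=\Psi(\tau_0,\tau_{-1})$. The $\ell+1$ numbers $\tau_{-1},\ldots,\tau_{\ell-1}$ satisfy the recurrence defined by $\Phi$, but they cannot form a run. Hence $\tau_j\tau_{j-1}\ge0$ for some $j\le\ell-1$. Then $z_{j+1}$ and all later terms vanish. Since $z_\ell$ depends continuously on $(\tau_0,\lambda)$, the claim holds in the remaining cases too.

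By (9), $\|x_{n+1}-z_1\|\le KE_n\rho_n$. For $1\le j<\ell$, we have $E_{n+j}\le K^j\rho_n$. By (10) and the Lipschitz continuity of $\Psi$,

$$\|x_{n+j+1}-z_{j+1}\|\le K^{2j+1}\rho_n^2+C_0\big(\|x_{n+j}-z_j\|+\|x_{n+j-1}-z_{j-1}\|\big).$$

Applying this inequality $\ell-1$ times gives

$$\rho_{n+\ell}\le C_1E_n\rho_n. \tag{14}$$

Choose $r$ such that $K^{2\ell}r\le R_0$ and $C_1K^\ell r\le\frac12$. Induction using (9) and (14) gives $\rho_{j\ell}\le2^{-j}\rho_0$, and $\rho_n\le K^\ell2^{-j}\rho_0$ for $j\ell\le n\le(j+1)\ell$. The sequence is therefore well defined and converges to $x^*$, and (14) holds for all $n\ge0$. Since $E_n\le K\rho_{n-1}$ for $n\ge1$, estimate (13) follows.

Finally, choose $c>0$ such that $C\rho_n\le\exp(-ct_\ell^n)$ for $\ell+1$ consecutive large indices. By (13), this inequality persists for all later indices. □

We next prove the converse. The last part of the proof is a shooting argument in the manner of Ważewski [14].

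**Theorem 2.** *Suppose that (A) holds, the divided difference is continuous across the kink, and $\ell=\infty$. Then there is $r_*>0$ such that every neighborhood of $x^*$ contains points $x_{-1},x_0$ for which some iterate of (2) lies outside $\Omega(x^*,r_*)$.*

**Proof.** By Lemma 1, there is a cycle $(\bar q,\bar q')$ with $\psi'(\bar q)\ge1$ and $\bar q\bar q'>1$. Fix $1<B_1<B_2<B_3<\bar q\bar q'$. Choose an interval $I=[q_-,q_+]\subset U$ centered at $\bar q$ so small that $qf_\mu(q)\ge B_3$ on $I$ and that:

- $|\psi'|\le B_1$ on $I$, if $\psi'(\bar q)=1$;
- $\psi(q_-)<q_-$ and $\psi(q_+)>q_+$, if $\psi'(\bar q)>1$.

For a sequence generated by (2), put

$$r_j=-\|b\|\,\nu^Tx_{2j-1},\qquad Q_j=\|a\|\,\nu^Tx_{2j}/r_j.$$

Call $j$ *admissible* if $0<r_j\le R$, $Q_j\in I$, and $\rho_{2j-1},\rho_{2j}\le Nr_j$. The constants $N$ and $R$ are chosen below. For admissible $j$, two applications of (10) and (4) give

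$$\begin{aligned}
r_{j+1}&=r_jQ_jf_\mu(Q_j)+O(N^2r_j^2),\\
r_{j+1}Q_{j+1}&=r_jQ_jf_\mu(Q_j)\psi(Q_j)+O(N^2r_j^2),\\
\max(\rho_{2j+1},\rho_{2j+2})&\le C_0r_j+O(N^2r_j^2),
\end{aligned}$$

where $C_0$ does not depend on $N$.

We use the starting points $x_{-1}=-r_0d/\|b\|$ and $x_0=Q_0r_0d/\|a\|$, where $Q_0\in I$ and $r_0>0$ is arbitrarily small. Fix $N\ge C_0+1$ so large that their norms are at most $Nr_0$. If $R$ is then small enough, each admissible $j$ satisfies

$$r_{j+1}\ge B_2r_j,\qquad |Q_{j+1}-\psi(Q_j)|\le C_1r_j, \tag{15}$$

and $j+1$ is admissible unless $Q_{j+1}\notin I$ or $r_{j+1}>R$. It suffices to find $Q_0$ for which some $r_j$ exceeds $R$, because we can then take $r_*=R/(\|b\|\|\nu\|)$.

*Case 1: $\psi'(\bar q)=1$.* Put $C_2=C_1/(B_2-B_1)$, and decrease $R$ so that $C_2R\le q_+-\bar q$. Take $Q_0=\bar q$. If $j$ is admissible and $|Q_j-\bar q|\le C_2r_j$, then (15) gives

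$$|Q_{j+1}-\bar q|\le(B_1C_2+C_1)r_j=B_2C_2r_j\le C_2r_{j+1}.$$

Thus, the indices remain admissible until $r_j>R$. By (15), this eventually happens.

*Case 2: $\psi'(\bar q)>1$.* Decrease $R$ so that, for admissible $j$,

$$Q_j=q_-\ \Rightarrow\ Q_{j+1}<q_-,\qquad Q_j=q_+\ \Rightarrow\ Q_{j+1}>q_+. \tag{16}$$

For such $j$, the points $x_{2j-1},x_{2j},x_{2j+1}$ have norms $O(r_j)$. Their inner products with $\nu$ alternate in sign and are comparable to $r_j$ in modulus. For small $R$, Definition 3 therefore applies to both steps.

Fix $r_0$, and suppose that no $Q_0\in I$ leads to $r_j>R$. Then each $Q_0$ has a first index $j\ge1$ with $Q_j\notin I$. Divide $I$ into two sets according to whether $Q_j<q_-$ or $Q_j>q_+$. By (16), both sets are nonempty.

Both sets are also relatively open. Indeed, suppose that the exit is to the left. By (16), $Q_0,\ldots,Q_{j-2}$ lie in the interior of $I$, and $Q_{j-1}<q_+$. By continuity, all nearby starting values exit to the left, at index $j-1$ or $j$. The other side is symmetric. This contradicts the connectedness of $I$. □

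We call (2) *locally convergent* at $x^*$ if, for each $\varepsilon>0$, all starting points sufficiently near $x^*$ give a well-defined sequence that remains in $\Omega(x^*,\varepsilon)$ and converges to $x^*$. Lemma 2 and Theorems 1 and 2 give the answer to our question.

**Corollary 1.** *Suppose that (A) holds and the divided difference is continuous across the kink. Then method (2) is locally convergent at $x^*$ if and only if either*

$$\theta>\frac\pi6,$$

*or*

$$\arctan\frac12<\theta\le\frac\pi6\quad\text{and}\quad\max(\mu,1/\mu)>\mu_*(\theta).$$

*In both cases, the R-order is greater than one.*

The order guaranteed by Theorem 1 is close to one when $\ell$ is large. This loss really occurs. In two variables, the second-order terms left at the end of one long run can start another.

**Theorem 3.** *Let $4\le\ell(\theta,\mu)<\infty$. There is a piecewise quadratic problem with $p=2$, $m=3$, and these values of $\theta$ and $\mu$, which satisfies (A) and Definition 3 and has the following property. Every neighborhood of $x^*$ contains starting points from which (2) converges to $x^*$ with R-order at most $2^{1/(\ell-1)}$.*

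**Proof.** By Lemma 1, $\theta<\pi/2$, so $\alpha,\beta>0$. Take $a,b\in R^2$ with the given $\theta$ and $\mu$. Exchanging $a$ and $b$ amounts to renaming the two sides of the kink. We may therefore assume that some run of length $\ell$ begins with a negative number.

*Step 1: the problem.* For $x=(u,v)$, put $\phi(x)=u+v^2$ and

$$F(x)=\begin{pmatrix}0\\ v\end{pmatrix},\qquad G(x)=\begin{pmatrix}\gamma(\phi(x))\\ -a^T\gamma(\phi(x))\end{pmatrix},$$

where the upper blocks belong to $R^2$. We use the divided difference of Remark 1(b). Hypotheses (A) hold at $x^*=0$. The projector $\Pi$ removes the last coordinate, so (7) returns the given $a$ and $b$.

Write $\phi_n=\phi(x_n)$, and introduce the affine coordinate

$$\tau=\phi_n+(u-u_n)+(v_n+v_{n-1})(v-v_n).$$

Step (2) minimizes $\|Z(\tau)\|^2+(v-a^TZ(\tau))^2$ over $(\tau,v)$, where

$$Z(\tau)=\gamma(\phi_n)+(\tau-\phi_n)\,a_{\Lambda(\phi_n,\phi_{n-1})}.$$

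The minimizer has $\tau=\Phi(\phi_n,\phi_{n-1})$. Since $\phi(x)-\tau=(v-v_n)(v-v_{n-1})$, the method is exactly

$$v_{n+1}=V(\phi_n,\phi_{n-1}),\qquad \phi_{n+1}=\Phi(\phi_n,\phi_{n-1})+(v_{n+1}-v_n)(v_{n+1}-v_{n-1}). \tag{17}$$

Here $V(t,s)=0$ for $ts\ge0$. For $ts<0$, we have $V(t,s)=a^TZ_0$, where $Z_0\ne0$ is the point nearest to the origin on the line through $\gamma(t)$ and $\gamma(s)$. In this case $V(t,s)>0$, because $\max(t,s)\,a^TZ_0=\|Z_0\|^2$. Both $V$ and $\Phi$ are continuous and positively homogeneous, and $|V(t,s)|,|\Phi(t,s)|\le N|t|$ for some $N$.

*Step 2: an interval of long runs.* Let $\tau_1=-1$, $\tau_2=\omega$, and $\tau_{j+2}=\Phi(\tau_{j+1},\tau_j)$. We construct a compact interval $I\subset(0,\infty)$ on which $\tau_1,\ldots,\tau_{\ell-1}$ is a run and $\tau_\ell(\omega)$ takes both signs.

Let $S$ be the open set of $\omega>0$ for which the first $\ell-1$ terms form a run. Choose $\omega_1\in S$ for which the first $\ell$ terms form a run, and let $\omega_0$ be the left endpoint of its component in $S$.

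A run continues beyond a ratio $q_j$ only if $q_j>\min(\alpha/\beta,\beta/\alpha)$. Hence $|\tau_1|,\ldots,|\tau_{\ell-2}|$ are bounded away from zero on $S$. It follows that $\omega_0>0$ and $\tau_{\ell-1}(\omega_0)=0$. For $\omega_2$ slightly greater than $\omega_0$, the ratio $q_{\ell-2}$ is small. By (4), $\tau_\ell(\omega_2)$ then has the same sign as $\tau_{\ell-1}$, whereas $\tau_\ell(\omega_1)$ has the opposite sign. Take $I=[\omega_2,\omega_1]$.

*Step 3: joining the runs.* Consider the starting points

$$(\phi_{-1},v_{-1})=(-r_0,0),\qquad(\phi_0,v_0)=(r_0\zeta,0),\qquad\zeta\in I.$$

By Theorem 1, for any $\varepsilon>0$ and all sufficiently small $r_0$, these sequences converge and satisfy $|\phi_n|,|v_n|\le\varepsilon$ for all $n$. By (17), all their terms are continuous in $\zeta$.

Call a compact interval $\Sigma\subset I$ an *$n$-sweep* if $r:=-\phi_n$ is positive on $\Sigma$ and $\omega:=\phi_{n+1}/r$ maps $\Sigma$ onto $I$. The interval $I$ itself is a $(-1)$-sweep. We claim that, for small $\varepsilon$, each $n$-sweep contains an $(n+\ell-1)$-sweep on which

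$$|\phi_{n+\ell-1}|\ge c_0|\phi_n|^2, \tag{18}$$

with $c_0>0$ independent of $n$.

On an $n$-sweep, we have $|v_{n+1}|\le Nr$. In each of the $\ell-2$ steps that produce $x_{n+2},\ldots,x_{n+\ell-1}$, the product in (17) has one factor $O(r)$ and one factor $O(\varepsilon)$. Thus, as $\varepsilon\to0$, uniformly in $n$ and $\zeta\in\Sigma$,

$$\begin{aligned}
\phi_{n+j-1}&=r\,(\tau_j(\omega)+o(1)),&&1\le j\le\ell,\\
v_{n+j-1}&=r\,\big(V(\tau_{j-1}(\omega),\tau_{j-2}(\omega))+o(1)\big),&&3\le j\le\ell.
\end{aligned}$$

Put $i=n+\ell-1$. Since $\ell\ge4$, there are constants $c,C>0$ such that $|\phi_{i-1}|$, $v_{i-1}$, and $v_i$ lie in $[cr,Cr]$ throughout $\Sigma$. Moreover, $\phi_i/r$ takes a positive value and a value below $-c$.

Fix $M>4C^2/\min I$, and let $\varepsilon<c/M$. By continuity, $\Sigma$ contains a half-open interval on which $-M\le\phi_i/r^2<0$, with value $-M$ at the closed end and limit $0$ at the open end.

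On this interval, $|v_{i+1}|\le NMr^2\le cr/2$ for small $\varepsilon$. The product in (17) at step $i$ therefore lies in $[c^2r^2/4,\,4C^2r^2]$. We also have $\Phi(\phi_i,\phi_{i-1})\le0$. Indeed, this number is zero if $\phi_{i-1}<0$. If $\phi_{i-1}>0$, it has the sign of $\phi_i$ by (4), because $|\phi_i/\phi_{i-1}|\le M\varepsilon/c$ is small. Consequently,

$$\frac{c^2r^2}{4|\phi_i|}-N\le\frac{\phi_{i+1}}{|\phi_i|}\le\frac{4C^2r^2}{|\phi_i|}. \tag{19}$$

The middle term tends to $+\infty$ at the open end and is less than $\min I$ at the closed end. It therefore maps some compact subinterval onto $I$, and this subinterval is an $i$-sweep. On it, the left inequality in (19) gives (18) with $c_0=c^2/(4(N+\max I))$.

Take $\zeta$ in the intersection of the resulting nested sweeps. Then $c_0|\phi_{j(\ell-1)-1}|\ge(c_0r_0)^{2^j}$ for all $j\ge0$. Since $|\phi(x)|\le2\rho(x)$ near the origin, the R-order is at most $2^{1/(\ell-1)}$. □

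Let $t_*(\theta,\mu)$ be the infimum of the R-orders of sequences (2) converging to $x^*$, taken over all problems that satisfy (A) with the given $\theta$ and $\mu$. Theorems 1 and 3 and Lemma 3 give the following.

**Corollary 2.** *If $4\le\ell<\infty$, then $2^{1/(\ell+1)}<t_*(\theta,\mu)\le2^{1/(\ell-1)}$. In particular, as $\theta\downarrow\pi/6$,*

$$t_*(\theta,1)=1+\Big(\frac{(3+\sqrt3)\ln2}{\pi}+o(1)\Big)\sqrt{\sin^2\theta-\frac14}.$$

When one weighted nonsmooth equation is added to a smooth system, the criterion becomes a bound on the weight.

**Corollary 3.** *Let $F=(F_0,0)$ and $G=(0,w|\phi|)$, where $w>0$ and $P=F_0'(x^*)$ has rank $p$. Under the hypotheses of Corollary 1, method (2) is locally convergent if and only if*

$$w^2\,\nu^T(P^TP)^{-1}\nu<7+4\sqrt3. \tag{20}$$

*With $\phi^+$ in place of $|\phi|$, it is locally convergent for every $w>0$.*

**Proof.** Let $z$ be the component of $Pd$ orthogonal to $P\nu^\perp$. Then

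$$\|z\|^2=\min_{\nu^Ty=1}\|Py\|^2=\frac1{\nu^T(P^TP)^{-1}\nu}.$$

For $|\phi|$, we have $a=(z,w)$ and $b=(-z,w)$. Hence $\mu=1$ and $\cos\theta=(\sigma-1)/(\sigma+1)$, where $\sigma$ is the left side of (20). Thus, (20) is equivalent to $\theta>\pi/6$. For $\phi^+$, we have $b=(-z,0)$, so $\theta>\pi/2$. □

**Remark 2.** The restriction on the angle comes from the divided difference. If $A_n$ is replaced by $F'(x_n)+G'_\pm(x_n)$ for a piece that is active at $x_n$, then each step is a Gauss–Newton step for a smooth residual vanishing at $x^*$. That iteration converges quadratically at every angle.

## 3. Numerical Examples

**Example 1.** Let $p=1$, $F(x)=(x,0)^T$, and $G(x)=(0,w|x|)^T$. By Corollary 3, the method is locally convergent exactly when $w^2<7+4\sqrt3\approx13.93$.

For $w^2=15$, we have $\theta\approx28.96^\circ$ and

$$\frac32-f_1(q)=\frac{3(2q-3)^2}{8q^2-14q+8},\qquad f_1(q)-\frac54=\frac{5(4q-5)(2-q)}{2(8q^2-14q+8)}.$$

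Hence $f_1$ maps $[5/4,2]$ into itself. Every starting pair with $5/4\le-x_0/x_{-1}\le2$ gives $|x_n|\ge(5/4)^n|x_0|$. The method thus diverges to infinity on a cone of starting pairs with nonempty interior.

Table 1 compares this case with $w^2=12$. The iteration is homogeneous, so the same behavior occurs at every scale.

**Table 1.** Iterates for Example 1 with $x_{-1}=-2$ and $x_0=3$, rounded to three decimals.

| $w^2$ | $\theta$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|---|
| 12 | 32.20° | −3.892 | 4.381 | −2.808 | −5.708 | 0 |
| 15 | 28.96° | −4.500 | 6.750 | −10.125 | 15.188 | −22.781 |

**Example 2.** Let $x=(u,v)$, $x^*=0$, $w\ge0$, and

$$F(x)=\begin{pmatrix}u+v^2\\ v\\ uv\end{pmatrix},\qquad G(x)=\begin{pmatrix}0\\ |u|\\ w|u|\end{pmatrix},$$

with the coordinatewise divided difference. Here $a=(1,0,w)^T$ and $b=(-1,0,w)^T$. By Corollary 1, the method is locally convergent if and only if $w<2+\sqrt3$.

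The first two equations alone form a square system with $\theta=\pi$, for which the method is locally convergent. Thus, adding an equation that the solution already satisfies can destroy local convergence.

## 4. Conclusions

At a regular simple kink with zero residual, and for divided differences satisfying Definitions 2 and 3, local convergence of the Gauss–Newton–Secant method is decided by the two one-sided Jacobians. Every dihedral angle above $30^\circ$ is safe, and this constant cannot be lowered. For equal slopes, the worst-case R-order decreases to one as the angle approaches $30^\circ$. Neither the loss of convergence nor this degeneration of the order occurs at a regular simple kink of a square system.

We have not computed an explicit convergence radius or the exact value of $t_*$ between the bounds of Corollary 2. The analysis also does not cover nonzero residuals, intersections of several kinks, or coordinatewise divided differences at oblique kinks, where (8) can fail.

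## References

1. Argyros, I.K.; Shakhno, S.; Iakymchuk, R.; Yarmola, H.; Argyros, M.I. Gauss–Newton–Secant method for solving nonlinear least squares problems under generalized Lipschitz conditions. *Axioms* **2021**, *10*, 158.
2. Shakhno, S.M.; Iakymchuk, R.P.; Yarmola, H.P. An iterative method for solving nonlinear least squares problems with nondifferentiable operator. *Mat. Stud.* **2017**, *48*, 97–107.
3. Argyros, I.K.; Shakhno, S.; Shunkin, Y. Improved convergence analysis of Gauss–Newton–Secant method for solving nonlinear least squares problems. *Mathematics* **2019**, *7*, 99.
4. Cătinaş, E. On some iterative methods for solving nonlinear equations. *Rev. Anal. Numér. Théor. Approx.* **1994**, *23*, 47–53.
5. Hernández, M.A.; Rubio, M.J. A uniparametric family of iterative processes for solving nondifferentiable equations. *J. Math. Anal. Appl.* **2002**, *275*, 821–834.
6. Hernández-Verón, M.A.; Rubio, M.J. On the local convergence of a Newton–Kurchatov-type method for non-differentiable operators. *Appl. Math. Comput.* **2017**, *304*, 1–9.
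7. *Georgian Math. J.* **2023**, article doi:10.1515/gmj-2023-2043.
8. Potra, F.A.; Qi, L.; Sun, D. Secant methods for semismooth equations. *Numer. Math.* **1998**, *80*, 305–324.
9. Li, Q.; Sun, D.; Yuan, Y. An efficient sieving based secant method for sparse optimization problems with least-squares constraints. *arXiv* **2023**, arXiv:2308.07812.
10. Ma, C.; Ma, J.; Sun, D. A level set method with secant iterations for the least-squares constrained nuclear norm minimization. *arXiv* **2026**, arXiv:2603.12812.
11. Griewank, A.; Streubel, T.; Lehmann, L.; Radons, M.; Hasenfelder, R. Piecewise linear secant approximation via algorithmic piecewise differentiation. *arXiv* **2017**, arXiv:1701.04368.
12. Pomeau, Y.; Manneville, P. Intermittent transition to turbulence in dissipative dynamical systems. *Commun. Math. Phys.* **1980**, *74*, 189–197.
13. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
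14. Ważewski, T. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.* **1947**, *20*, 279–313.
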